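\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cW}{{\mathcal W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}
\newcommand{\claw}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Optimal Robust Change-Point Tests for LRD Data]
{Optimal Robust Change-Point Tests for Long-Range Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

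\begin{abstract}
We study the best possible tests for a change in the mean of long-range dependent Gaussian data when some observations may be replaced by arbitrary outliers. For processes with non-negative partial correlations, including FARIMA$(0,d,0)$ and fractional Gaussian noise with $1/2<H\le 3/4$, the tests that use only the signs of the data about the sample median form an asymptotically complete class. Every test is matched by one sign test, in power and in resistance to outliers, simultaneously for all local alternatives and all contamination levels. The trade-off between efficiency and robustness known from i.i.d.\ data thus disappears. We obtain the maximin power and the exact detection boundary, and we allow additional heavy-tailed noise. For Gaussian data, the median test tolerates $\sqrt2$ times as many outliers as the Wilcoxon test.
\end{abstract}
\maketitle
\tableofcontents

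\section{Introduction}

A change-point test should detect small changes, and it should not be misled by bad observations. For independent data, the conflict between these demands is well understood. The median is the least biased location estimator under contamination (Huber 1964), but its efficiency for Gaussian data is only $2/\pi$. Optimal robust tests truncate the observations at a point that depends on the amount of contamination, so that no test is best for all amounts; see Huber (1965) and Rieder (1978). For change-points in independent data with adversarial outliers, Li and Yu (2021) found the order of the detection boundary. For dependent data, there are tools for measuring the effect of outliers on a given procedure, see Martin and Yohai (1986), but much less is known about the best procedure.

Long-range dependent (LRD) data behave differently. Beran (1991) found that M-estimators of location lose no efficiency for Gaussian LRD data. Dehling, Rooch and Taqqu (2017) proved that the Wilcoxon change-point test of Dehling, Rooch and Taqqu (2013) then has asymptotic relative efficiency (ARE) $1$ with respect to the CUSUM test. The same holds for Kolmogorov--Smirnov and Cram\'er--von Mises tests (Tewes 2017) and for general rank tests, including the median test (Betken and Wendler 2022). These results compare particular tests on clean data. The optimality theory of Hallin, Taniguchi, Serroukh and Choy (1999) covers all tests, again without outliers. This leaves two questions open. How much robustness can be had without losing power? And which of the many tests with ARE $1$, if any, should be preferred?

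We answer these questions by comparing all tests, for data in which an adversary may replace a given number of observations. Our main result, Theorem~\ref{th:main}, says that it suffices to keep one bit of each observation, namely whether it exceeds the sample median. If the partial correlations of the noise are non-negative, then every test is matched by a test based on these bits, at all local alternatives and all contamination levels at once. For other dependence structures the same holds with an explicit constant factor in the number of outliers. We then determine the maximin power (Theorem~\ref{th:maximin}) and the exact detection boundary (Theorem~\ref{th:boundary}), and we compare the Wilcoxon test with the median test (Theorem~\ref{th:wil}).

The main difficulty is that dependence can help a test to recognize outliers, since each observation can be checked against its neighbours. For some processes it does help; see Example~\ref{ex:negative}. We show that it does not help when the partial correlations are non-negative. The proof rests on a correlation inequality (Theorem~\ref{th:key}). Among all statistics with bounded differences, the number of positive observations is essentially the most sensitive to a change in the mean.

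Our observations are
\begin{equation}
X_i=\mu_i+\epsilon_i,\qquad \epsilon_i=\xi_i+e_i,\qquad 1\le i\le n.
\label{eq:model}
\end{equation}
Here $(\xi_i)$ is a stationary Gaussian process with mean $0$, variance $1$ and autocovariances
\begin{equation}
\rho(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ikx}f(x)\,dx\sim k^{-D}L(k),\qquad 0<D<1,
\label{eq:acf}
\end{equation}
with $L$ slowly varying. We assume that the spectral density satisfies
\begin{equation}
\inf_x f(x)>0,\qquad \liminf_{x\to0}\frac{f(x)}{|x|^{D-1}L(1/|x|)}>0 .
\label{eq:spec}
\end{equation}
The $e_i$ are i.i.d., independent of $(\xi_i)$, and symmetric unimodal. That is, their law is a mixture of uniform laws on intervals $[-r,r]$, $r\ge0$. The choice $e_i=0$ gives Gaussian data. No moments are required, so that Student or Cauchy noise is allowed. These assumptions are in force throughout.

Let $\Phi$ be the standard normal distribution function, and let $F$ and $p$ be the distribution function and the density of $\epsilon_1$. The density is positive and even, has bounded derivatives, and is largest at $0$. We put
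\[
\gamma=p(0),\qquad \Delta(t)=P(|\epsilon_1|\le t/2),\qquad
d_n^2=\Var\Big(\sum_{i=1}^n\xi_i\Big),\qquad h_n=\frac{d_n}{n}.
\]
Thus $\Delta(0)=0$ and $\Delta$ is $\gamma$-Lipschitz on $[0,\infty)$. Also $d_n^2$ is of order $n^{2-D}L(n)$, so $d_n/\sqrt n\to\infty$. The process $B_n(\lambda)=d_n^{-1}\sum_{i\le n\lambda}\xi_i$ converges in distribution, in the uniform norm on compact intervals, to standard fractional Brownian motion $B$ with Hurst parameter $H=1-D/2$ (Taqqu 1975).

For a function $\theta$ on $[0,1]$ with total variation $V(\theta)<\infty$, we write $\|\theta\|=\|\theta\|_\infty+V(\theta)$, $\theta^{(n)}=(\theta(i/n))_{1\le i\le n}$ and $\Theta(\lambda)=\int_0^\lambda\theta(s)\,ds$. We consider the local alternatives
\begin{equation}
\mu_i=\mu+h_n\,\theta(i/n),\qquad \mu\in\R\text{ unknown}.
\label{eq:alt}
\end{equation}
The null hypothesis is $\theta=0$. The level shift studied by Dehling, Rooch and Taqqu (2017) is $\theta=c\,1_{(\tau,1]}$.

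A test is a Borel function $\varphi:\R^n\to[0,1]$, giving the probability of rejection. Let $\dist(x,y)=\#\{i:x_i\ne y_i\}$ and
\[
\varphi^{[m]}(x)=\sup\{\varphi(y):\dist(x,y)\le m\}.
\]
This function is universally measurable, which suffices for all expectations below. For $X=(X_1,\dots,X_n)$ with means \eqref{eq:alt} and $\kappa\ge0$, we define
\[
\pi_n^+(\varphi;\theta,\kappa)=\sup_\mu E\,\varphi^{[\kappa d_n]}(X),\qquad
\pi_n^-(\varphi;\theta,\kappa)=1-\pi_n^+(1-\varphi;\theta,\kappa).
\]
These are the largest and the smallest probability of rejection when an adversary, who sees the data, may replace $\kappa d_n$ observations by arbitrary values. So $\pi_n^+(\varphi;0,\kappa)$ is the guaranteed level and $\pi_n^-(\varphi;\theta,\kappa)$ is the guaranteed power. It will turn out that $d_n$ is the critical order for the number of outliers.

\section{Optimality of Sign Tests under Local Alternatives}

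Let $\med(x)$ be the $\lceil n/2\rceil$-th order statistic of $x\in\R^n$, and put
\[
s_i(x)=1_{\{x_i>\med(x)\}}-\frac12,\qquad S_n(x)(\lambda)=\frac1{d_n}\sum_{i\le n\lambda}s_i(x).
\]
A \emph{sign test} is a test that depends on $x$ only through $s(x)=(s_1(x),\dots,s_n(x))$.

We denote by $\cP$ the class of spectral densities $g$ such that
\begin{equation}
\frac1{g(x)}=q_0+\sum_{k\ge1}q_k(1-\cos kx),\qquad q_k\ge0,\quad \sum_{k\ge0}q_k<\infty .
\label{eq:P}
\end{equation}
Such a process has a non-negative partial correlation between any two of its values, given all the others. Examples are given in Section~\ref{sec:ex}. We define
\[
v=\sup\Big\{\frac1{2\pi}\int_{-\pi}^\pi g(x)\,dx:\ g\in\cP,\ g\le f\Big\}.
\]
Positive constants belong to $\cP$, so $0<v\le1$. If $f\in\cP$, then $v=1$.

\begin{theorem}\label{th:main}
For every $n$ there is a Markov kernel which generates an artificial sample $X^*\in\R^n$ from the sign vector $s(x)$, such that the sign tests $\varphi^*(x)=E\,\varphi(X^*)$ have the following property. Let $K<\infty$ and $\kappa\geq 0$, and suppose that either $\kappa'>\kappa/\sqrt v$ or $\kappa=\kappa'=0$. Then, as $n\to\infty$,
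\begin{align}
\pi_n^+(\varphi^*;\theta,\kappa)&\le\pi_n^+(\varphi;\theta,\kappa')+o(1),\label{eq:main1}\\
\pi_n^-(\varphi^*;\theta,\kappa)&\ge\pi_n^-(\varphi;\theta,\kappa')-o(1),\label{eq:main2}
\end{align}
uniformly over all tests $\varphi$ and all $\theta$ with $\|\theta\|\le K$. In particular, if $f\in\cP$, this holds for all $\kappa'>\kappa$.
\end{theorem}

\begin{remark}
(i) The test $\varphi^*$ depends neither on $\theta$ nor on $\kappa$. For $f\in\cP$ it is asymptotically at least as good as $\varphi$ in level and in power, up to an arbitrarily small relative change in the number of outliers. This covers changes at unknown times, multiple changes and gradual changes.
\\[1mm]
(ii) For $\kappa=\kappa'=0$ the value of $v$ plays no role. The local power function of any shift-invariant test is then reproduced by a sign test. This asymptotic sufficiency of the signs fails for i.i.d.\ Gaussian data, where they have efficiency $2/\pi$.
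\\[1mm]
(iii) Since the result is uniform in $\varphi$, we may take for $\varphi$ the loss at $\theta$ of an estimator, for any loss with values in $[0,1]$. Hence the theorem also applies to estimating the time or the height of a change.
\\[1mm]
(iv) Signs and $\dist$ are invariant under increasing bijections $G:\R\to\R$. The theorem therefore holds, with the same sign tests, for observations $G(X_i)$. It does not cover the model $\mu_i+G(\xi_i)$ with nonlinear $G$. The law of the noise is treated as known, and the kernel depends on it.
\end{remark}

The proof is completed in Section~\ref{sec:proof}. We begin by describing what outliers can do to the sign process.

\begin{lemma}\label{lem:sign}
For $y\in\R^n$ with $\dist(X,y)\le\kappa d_n$, let
\[
A_y(\lambda)=\frac1{d_n}\sum_{i\le n\lambda}\big(1_{\{y_i>\med(y)\}}-1_{\{X_i>\med(y)\}}\big).
\]
Then $V(A_y)\le\kappa$. Moreover, uniformly in $\mu$ and in $\|\theta\|\le K$, we have $\sup_y|\med(y)-\mu|=O_P(h_n)$ and
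\[
\sup_y\ \inf_{t\in\R}\ \sup_{0\le\lambda\le1}
\big|S_n(y)(\lambda)-A_y(\lambda)-\gamma\big(B_n(\lambda)+\Theta(\lambda)-t\lambda\big)\big|=o_P(1).
\]
\end{lemma}

\begin{proof}
The bound on $V(A_y)$ is clear. We may assume that $\mu=0$. Put
\[
E_n(\lambda,t)=\frac1{d_n}\sum_{i\le n\lambda}\Big(1_{\{X_i>th_n\}}-\frac12\Big).
\]
We first prove a version of the reduction principle of Dehling and Taqqu (1989): for every $t_0<\infty$,
\begin{equation}
\sup_{0\le\lambda\le1,\ |t|\le t_0}\big|E_n(\lambda,t)-\gamma(B_n(\lambda)+\Theta(\lambda)-t\lambda)\big|=o_P(1).
\label{eq:red}
\end{equation}
Since $E_n$ is monotone in $t$, it suffices to consider a fixed $t$. Let $x_i=h_n(t-\theta(i/n))$ and
\[
R_i=1_{\{\epsilon_i>x_i\}}-(1-F(x_i))-p(x_i)\xi_i .
\]
As $E(\xi_i1_{\{\epsilon_i>x\}})=p(x)$, the function $E(R_i\mid\xi_i)$ has Hermite rank at least $2$, and $\Var(R_i)\le1$. Hence $|\Cov(R_i,R_j)|\le\rho(i-j)^2$, and
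$E(\sum_{i\in I}R_i)^2\le|I|\sum_{|k|<n}\rho(k)^2$ for all $I\subset\{1,\dots,n\}$. The Rademacher--Menshov inequality gives
\[
E\max_{k\le n}\Big(\sum_{i\le k}R_i\Big)^2\le n(\log_2 2n)^2\sum_{|k|<n}\rho(k)^2=o(d_n^2).
\]
Furthermore $1-F(x_i)=\frac12-\gamma x_i+O(h_n^2)$, $p(x_i)=\gamma+O(h_n^2)$ and $nh_n^2=o(d_n)$. The Riemann sums of $\theta$ differ from $\Theta$ by $O(K/n)$. This proves \eqref{eq:red}, uniformly in $\|\theta\|\le K$.

If $t_0$ is large, then by \eqref{eq:red} the inequalities $E_n(1,t_0)<-\kappa-1$ and $E_n(1,-t_0)>\kappa+1$ hold with probability close to $1$. They imply $|\med(y)|\le t_0h_n$ for all $y$ under consideration. Finally, $S_n(y)=A_y+E_n(\cdot,\med(y)/h_n)$.
\end{proof}

\section{The Number of Outliers Needed to Imitate a Change}\label{sec:key}

In this section we fix $g\in\cP$ with $q_0>0$ and $\sigma^2:=\frac1{2\pi}\int g\le1$. Then $g$ is bounded above and bounded away from zero. Let $U=(U_1,\dots,U_n)$ be a stretch of a centered stationary Gaussian process with spectral density $g$, independent of $e=(e_1,\dots,e_n)$. Later, $U$ will be a short-range dependent component of $(\xi_i)$. Vectors $a\in\R^n$ are extended to $\Z$ by zeros.

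\begin{theorem}\label{th:key}
There are a constant $C$ and a probability distribution $(\nu_k)_{k\in\Z}$, depending only on $g$, with the following property. Let $T:\R^n\to\R$ be universally measurable with $|T(x)-T(y)|\le\dist(x,y)$, and let $\bar T(z)=E\,T(z+U+e)$. Then, for all $z,a\in\R^n$,
\begin{equation}
|\bar T(z+a)-\bar T(z)|\le\cost(a):=\frac1\sigma\sum_{i=1}^n\Delta(|a_i|)+C\sum_{k\in\Z}\nu_k\sum_{i\in\Z}|a_i-a_{i-k}|
\label{eq:key}
\end{equation}
and
\begin{equation}
\Var\,T(z+U+e)\le Cn .
\label{eq:var}
\end{equation}
\end{theorem}

\begin{remark}
(i) The number $\Delta(t)$ is the total variation distance between the laws of $\epsilon_1$ and $\epsilon_1+t$. When $\sigma$ is close to $1$, the main term in \eqref{eq:key} is thus what one would get for independent observations with the same marginal law.
\\[1mm]
(ii) We use the fact that the signs of such a Gaussian vector, given its absolute values, form a ferromagnetic Ising model. This is familiar from the Gaussian free field; see Lupu and Werner (2016). The device of dominating a function by a monotone one before applying the FKG inequality goes back to Newman (1980).
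\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:key}]
\emph{Step 1: a rough bound and the variance.}
Let $g_0=\inf g>0$. In distribution, $U=U'+\sqrt{g_0}\,\zeta$, where $\zeta$ is standard normal in $\R^n$ and $U'$ is independent of $\zeta$ with spectral density $g-g_0$. Put $T_1(z)=E\,T(z+\sqrt{g_0}\,\zeta+e)$. As a function of one coordinate, $T$ has oscillation at most $1$. The total variation distance between $N(0,g_0)$ and $N(t,g_0)$ is at most $|t|/\sqrt{2\pi g_0}$. Therefore
\begin{equation}
|T_1(z+a)-T_1(z)|\le(2\pi g_0)^{-1/2}\sum_i|a_i|,
\label{eq:rough}
\end{equation}
and the same bound holds for $\bar T$.

By the Efron--Stein inequality, the conditional variance of $T(z+U+e)$ given $U'$ is at most $n/4$. The covariance matrix of $U'$ has norm at most $\sup g\le1/q_0$. So \eqref{eq:rough} and the Gaussian Poincar\'e inequality give $\Var\,T_1(z+U')\le n/(2\pi g_0q_0)$. This proves \eqref{eq:var}.

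\emph{Step 2: the covariance matrix $\Sigma$ of $U$.}
Let $Q$ be the convolution operator on $\ell^2(\Z)$ with symbol $1/g$. By \eqref{eq:P}, $Q=q(\mathrm{Id}-\Pi)$, where $q=\sum_{k\ge0}q_k$ and $\Pi$ is symmetric with non-negative entries and row sums $1-q_0/q<1$. The covariance operator $Q^{-1}=q^{-1}\sum_{j\ge0}\Pi^j$ thus has non-negative entries and row sums $1/q_0$. Hence $\nu_k=q_0(Q^{-1})_{0k}$ is a probability distribution, and $q_0\Sigma_{ij}=\nu_{i-j}$.

With $I=\{1,\dots,n\}$ and $J=\Z\setminus I$, we have
\[
\Sigma^{-1}=Q_{II}-Q_{IJ}(Q_{JJ})^{-1}Q_{JI}.
\]
The entries of $(Q_{JJ})^{-1}$ are non-negative, again by the Neumann series, and those of $Q_{IJ}$ are non-positive. So the off-diagonal entries of $\Sigma^{-1}$ are non-positive.

Given $|U|=(|U_1|,\dots,|U_n|)$, the sign vector $\omega\in\{-1,1\}^n$ of $U$ therefore has probabilities proportional to $\exp(\sum_{i<j}\beta_{ij}\omega_i\omega_j)$, where $\beta_{ij}=-(\Sigma^{-1})_{ij}|U_i||U_j|\ge0$. This law is invariant under $\omega\mapsto-\omega$. By the FKG inequality (Fortuin, Kasteleyn and Ginibre 1971), any two non-decreasing functions of $\omega$ are non-negatively correlated under it.

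\emph{Step 3: comparison with the number of positive observations.}
Define
\[
T_2(u)=E\,T(u+e),\qquad N(u)=\frac12\sum_{i=1}^n\sgn(u_i)\,P(|e_1|\le|u_i|).
\]
If no $u_i$ vanishes, then $N(u)=\sum_i(P(u_i+e_i>0)-\frac12)$. Change one coordinate of $u$ from $-t$ to $t$, where $t>0$. Then $N$ increases by $P(|e_1|\le t)$. The change in $T_2$ is at most the total variation distance between the laws of $e_1-t$ and $e_1+t$. If $e_1$ is uniform on $[-r,r]$, this distance equals $\min(1,t/r)=P(|e_1|\le t)$. By mixing, it is at most $P(|e_1|\le t)$ in general. Hence, for fixed $|u|$, both $N+T_2$ and $N-T_2$ are non-decreasing functions of the signs.

Now let $a$ have non-negative coordinates, and put $b=q_0a/2$ and $a'=2\Sigma b$. Thus $a_i'=\sum_k\nu_ka_{i-k}\ge0$ for $1\le i\le n$. The function $\sinh(b^\top U)$ is non-decreasing in the signs and has conditional mean $0$ given $|U|$. By Step~2,
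\[
\big|E\,T_2(U)\sinh(b^\top U)\big|\le E\,N(U)\sinh(b^\top U).
\]
For every bounded $\Psi$, the formula for the density of a shifted Gaussian vector gives
\[
E\,\Psi(U+a'/2)-E\,\Psi(U-a'/2)=2\exp(-b^\top\Sigma b/2)\,E\,\Psi(U)\sinh(b^\top U).
\]
Combining the last two displays, we obtain
\begin{align*}
|\bar T(a'/2)-\bar T(-a'/2)|&\le E\,N(U+a'/2)-E\,N(U-a'/2)\\
&=\sum_{i=1}^nP(|U_i+e_i|\le a_i'/2)\le\frac1\sigma\sum_{i=1}^n\Delta(a_i').
\end{align*}
The last step holds because the $N(0,\sigma^2)$ density is at most $1/\sigma$ times the $N(0,1)$ density. Applied to the translate $T(z+a'/2+\cdot)$, this gives the same bound for $|\bar T(z+a')-\bar T(z)|$.

\emph{Step 4: conclusion.}
We have $\sum_{i=1}^n|a_i-a_i'|\le\sum_k\nu_k\sum_i|a_i-a_{i-k}|$. By \eqref{eq:rough} and the Lipschitz property of $\Delta$, with $\gamma\le1$, we may replace $a'$ by $a$ at the price of the second term in \eqref{eq:key}. This proves \eqref{eq:key} for $a\ge0$. For general $a$ we pass from $z$ to $z+a^+$ and then to $z+a^+-a^-$, and we note that $\cost(a^+)+\cost(a^-)=\cost(a)$.
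\end{proof}

We next show that about $\sigma^{-1}\sum_i\Delta(|a_i|)$ outliers can imitate the change $a$, whatever test is used. The passage from a bound on expectations to one for Hamming neighbourhoods is in the spirit of Marton (1986).

\begin{corollary}\label{cor:imitate}
Let $m_n/\sqrt n\to\infty$, and let the vectors $a=a(n)\in\R^n$ satisfy
\begin{equation}
\sum_i|a_i|=O(m_n),\quad \sum_i|a_i-a_{i-1}|=O(1),\quad
\limsup_{n\to\infty}\frac1{m_n}\sum_i\Delta(|a_i|)<\sigma .
\label{eq:a-cond}
\end{equation}
Then
\[
E\,\varphi(z+a+U+e)\le E\,\varphi^{[m_n]}(z+U+e)+o(1),
\]
uniformly in all tests $\varphi$, in $z\in\R^n$, and in any family of vectors $a$ for which \eqref{eq:a-cond} holds uniformly.
\end{corollary}

\begin{proof}
The second term of $\cost(a)$ is at most a constant times $\sum_k\nu_k\min(m_n,|k|)$, which is $o(m_n)$ by dominated convergence. So there is an $\eta>0$ such that $\cost(a)\le(1-2\eta)m_n$ for large $n$.

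First let $\varphi=1_R$ with $R\neq\emptyset$, and take $T(x)=\dist(x,R)$. If $\bar T(z+a)>\eta m_n$, then \eqref{eq:var} and Chebyshev's inequality give
\[
E\,\varphi(z+a+U+e)=P\big(T(z+a+U+e)=0\big)\le \frac{Cn}{\eta^2m_n^2}.
\]
Otherwise $\bar T(z)\le(1-\eta)m_n$ by \eqref{eq:key}, and
\[
E\,\varphi^{[m_n]}(z+U+e)=P\big(T(z+U+e)\le m_n\big)\ge1-\frac{Cn}{\eta^2m_n^2}.
\]
In both cases the claim holds with error $Cn/(\eta m_n)^2$. For general $\varphi$, we apply this to $R=\{\varphi>u\}$ and integrate over $0<u<1$, using $(1_{\{\varphi>u\}})^{[m]}=1_{\{\varphi^{[m]}>u\}}$.
\end{proof}

We call $g\in\cP$ \emph{admissible} if $q_0>0$ and $g\le(1-\eta)f$ for some $\eta>0$. If $g\in\cP$ and $g\le f$, then $(1-\eta)g/(1+\eta g)$ is admissible and increases to $g$ as $\eta\downarrow0$. Hence there are admissible $g$ with $\sigma$ arbitrarily close to $\sqrt v$.

\section{Reconstruction of the Data from their Signs}\label{sec:proof}

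We will recover the low frequencies of the data by smoothing the sign process, and we will simulate the rest. The first lemma controls the error that smoothing causes in the mean.

\begin{lemma}\label{lem:tv}
Let $\Sigma$ be the $n\times n$ covariance matrix of a stationary process with spectral density at least $\beta f$, where $\beta>0$. Let $\|b\|\le K$ and $\int_0^1|b|\le rK$ with $r\le1$, and put $u=h_nb^{(n)}$. Then, for $n\ge n_0$,
\[
d_{TV}\big(N(0,\Sigma),N(u,\Sigma)\big)\le(u^\top\Sigma^{-1}u)^{1/2}\le C\beta^{-1/2}K\,(r+1/n)^{D/4},
\]
where $C$ and $n_0$ depend only on $f$.
\end{lemma}

\begin{proof}
The first inequality is standard. By \eqref{eq:spec} and Potter's bounds for $L(1/|x|)/L(n)$, with exponent $\min(D/2,1-D)$, there is a $c>0$ such that, for large $n$,
\begin{equation}
f(x)\ge c\,\frac{d_n^2}{n}\,(1+n|x|)^{-H}
\label{eq:flow}
\end{equation}
on a fixed neighbourhood of $0$. Outside this neighbourhood the right-hand side tends to $0$ uniformly, so \eqref{eq:flow} holds on $[-\pi,\pi]$.

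Let $\hat u(x)=\sum_ju_je^{\mathrm ijx}$ and $r'=r+1/n$. The triangle inequality and summation by parts give $|\hat u(x)|\le CKh_n\min(nr',1/|x|)$. By the Cauchy--Schwarz inequality in the spectral domain,
\begin{align*}
u^\top\Sigma^{-1}u=\sup_{w\neq0}\frac{(w^\top u)^2}{w^\top\Sigma w}
&\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat u(x)|^2}{\beta f(x)}\,dx\\
&\le\frac{CK^2}\beta\int_\R\min(r',1/|t|)^2(1+|t|)^H\,dt .
\end{align*}
The last integral is at most $C(r')^{1-H}=C(r')^{D/2}$.
\end{proof}

Fix a smooth probability density $\chi$ with compact support in $(0,1)$. Let $0<\delta\le1/2$ and $\chi_\delta(t)=\chi(t/\delta)/\delta$. For a c\`adl\`ag function $Y$ on $[0,1]$ we define
\[
\cM Y(s)=\int_0^1\chi_\delta\big((1+\delta)t-s\big)\,dY(t),\qquad 0\le s\le1 .
\]
The integral is understood by integration by parts. There are no boundary terms, since the integrand vanishes near $t=0$ and $t=1$. The operator $\cM$ maps constants to $0$ and linear functions to constants, and
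\begin{equation}
\|\cM Y\|\le C_\delta\|Y\|_\infty,\qquad \int_0^1|\cM Y(s)|\,ds\le V(Y).
\label{eq:M1}
\end{equation}
Moreover,
\[
\cM\Theta(s)=\frac1{1+\delta}\int_0^1\chi(u)\,\theta\Big(\frac{s+\delta u}{1+\delta}\Big)du,
\]
and the argument of $\theta$ lies within $\delta$ of $s$. Hence
\begin{equation}
\|\cM\Theta-\theta\|\le2\|\theta\|,\qquad \int_0^1|\cM\Theta-\theta|\le2\delta\|\theta\| .
\label{eq:M2}
\end{equation}

Next, let $\hat\chi_n(x)=n^{-1}\sum_j\chi_\delta(j/n)e^{\mathrm ijx}$ and
\[
g_n(x)=\big(1-(1+\delta)^{-2H}|\hat\chi_n(x)|^2\big)f(x).
\]
Since $\sup_x|\hat\chi_n(x)|\to1$ and $(1+\delta)^{-2H}\le1-2\delta/3$, we have $g_n\ge\delta f/2$ for large $n$. We also claim that
\begin{equation}
g_n\ge g\quad\text{for large $n$, whenever $g$ is admissible.}
\label{eq:dom}
\end{equation}
Indeed, let $g\le(1-\eta)f$. Then \eqref{eq:dom} is clear where $|\hat\chi_n(x)|^2\le\eta$. As $|\hat\chi_n(x)|\le C_\delta/(n|x|)$, the remaining $x$ are of order $1/n$. There $\delta f/2$ tends to infinity uniformly by \eqref{eq:flow}, while $g$ is bounded.

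Let $\tilde U\in\R^n$ be centered stationary Gaussian with spectral density $g_n$, let $Z$ be standard normal, and let $\tilde U$, $Z$, $e$ be independent. Write $\one=(1,\dots,1)$. For universally measurable $\varphi:\R^n\to[0,1]$ and non-random $Y$, we define
\begin{equation}
\Gamma\varphi(Y)=E\,\varphi\Big(h_n\big(\cM Y-\cM Y(0)\big)^{(n)}+\tilde U+e+Z\one\Big).
\label{eq:Gamma}
\end{equation}
The operator $\Gamma$ depends on $n$ and $\delta$.

\begin{lemma}\label{lem:Gamma}
Fix $\delta$. The following statements hold as $n\to\infty$, uniformly in $\varphi$.
\\[1mm]
{\rm(a)} We have $|\Gamma\varphi(Y)-\Gamma\varphi(Y')|\le C_\delta\|Y-Y'\|_\infty$. Adding a linear function to $Y$ does not change $\Gamma\varphi(Y)$.
\\[1mm]
{\rm(b)} Uniformly in $\|\theta\|\le K$, we have $E\,\Gamma\varphi(B_n+\Theta)=E\,\Gamma\varphi(B+\Theta)+o(1)$ and
\[
\big|E\,\Gamma\varphi(B+\Theta)-E\,\varphi(Z\one+h_n\theta^{(n)}+\epsilon)\big|\le CK\delta^{D/4}+o(1).
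\]
Here $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ is independent of $Z$, and $C$ does not depend on $\delta$.
\\[1mm]
{\rm(c)} Let $\kappa,\kappa'$ be as in Theorem~\ref{th:main} and let $\varphi$ be a test. Uniformly in $Y$ and in all c\`adl\`ag $A$ with $V(A)\le\kappa/\gamma$,
\[
\Gamma\varphi(Y+A)\le\Gamma\big(\varphi^{[\kappa'd_n]}\big)(Y)+o(1).
\]
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:tv} to $\tilde U$, with $\beta=\delta/2$ and $r=1$, and use \eqref{eq:M1}. The invariance holds because $\cM$ maps linear functions to constants.

(b) Let $\tilde B_n(t)=(1+\delta)^{-H}B_n((1+\delta)t)$. By self-similarity, $\tilde B_n$ converges in distribution to $B$, as does $B_n$. The functionals $\Gamma\varphi(\cdot+\Theta)$ are uniformly bounded and uniformly Lipschitz. By Skorohod's representation, their expectations at $B_n$, $\tilde B_n$ and $B$ differ by $o(1)$, uniformly in $\varphi$ and $\theta$. Now
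\[
h_n\,\cM\tilde B_n(i/n)=\frac{(1+\delta)^{-H}}n\sum_j\chi_\delta\Big(\frac{j-i}n\Big)\xi_j
\]
is a stationary Gaussian sequence with spectral density $f-g_n$. Adding the independent vector $\tilde U+e$ gives exactly the law of $\epsilon$.

The subtracted constant $h_n\cM(\tilde B_n+\Theta)(0)$ in \eqref{eq:Gamma} has expected absolute value $O(h_n)$. By conditioning on all variables except $Z$, we see that it can be dropped with an error $O(h_n)$. Thus
\[
E\,\Gamma\varphi(\tilde B_n+\Theta)=E\,\varphi\big(Z\one+h_n(\cM\Theta)^{(n)}+\epsilon\big)+o(1).
\]
By \eqref{eq:M2} and Lemma~\ref{lem:tv} with $\beta=1$, replacing $\cM\Theta$ by $\theta$ changes this by at most $CK\delta^{D/4}+o(1)$.

(c) If $\kappa=\kappa'=0$, there is nothing to prove. Otherwise choose an admissible $g$ with $\sigma>\kappa/\kappa'$. By \eqref{eq:dom}, we can write $\tilde U=U+U''$ with independent summands, where $U$ has spectral density $g$.

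Passing from $Y$ to $Y+A$ adds two terms to the argument of $\varphi$ in \eqref{eq:Gamma}. One is a constant of order $h_n$, which is again absorbed by $Z$. The other is $a=h_n(\cM A)^{(n)}$. By \eqref{eq:M1},
\[
\sum_i\Delta(|a_i|)\le\gamma\sum_i|a_i|\le(\kappa+o(1))\,d_n,\qquad \sum_i|a_i-a_{i-1}|=O(h_n),
\]
uniformly in $A$. Since $d_n/\sqrt n\to\infty$, Corollary~\ref{cor:imitate} applies with $m_n=\kappa'd_n$. We use it conditionally on $U''$ and $Z$, and then take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First fix $\delta$, and let $\varphi^*(x)=\Gamma\varphi(S_n(x)/\gamma)$. Thus $X^*$ is the argument of $\varphi$ in \eqref{eq:Gamma} for $Y=S_n(x)/\gamma$, with the noise drawn independently of the data. By Lemma~\ref{lem:sign} and parts (a) and (c) of Lemma~\ref{lem:Gamma},
\begin{align*}
\sup_{\dist(X,y)\le\kappa d_n}\varphi^*(y)
&\le\sup_{V(A)\le\kappa/\gamma}\Gamma\varphi(B_n+\Theta+A)+o_P(1)\\
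&\le\Gamma\big(\varphi^{[\kappa'd_n]}\big)(B_n+\Theta)+o_P(1).
\end{align*}
All quantities are bounded. We take expectations and apply part (b) to $\varphi^{[\kappa'd_n]}$. An average over $\mu=Z$ is at most the supremum over $\mu$. So we get
\begin{equation}
\pi_n^+(\varphi^*;\theta,\kappa)\le\pi_n^+(\varphi;\theta,\kappa')+CK\delta^{D/4}+o(1),
\label{eq:delta}
\end{equation}
uniformly in $\varphi$ and in $\|\theta\|\le K$.

It remains to let $\delta$ tend to $0$ slowly. Enumerate the rational pairs $(\kappa,\kappa')$ allowed in the theorem. For $j\ge1$, choose $\delta_j$ with $Cj\delta_j^{D/4}\le1/j$. Then choose $n_j>n_{j-1}$ such that, for $\delta=\delta_j$, $K=j$ and the first $j$ pairs, the last term in \eqref{eq:delta} is at most $1/j$ when $n\ge n_j$. We use $\delta=\delta_j$ for $n_j\le n<n_{j+1}$, and any kernel for $n<n_1$. This gives \eqref{eq:main1} for rational pairs, and hence for all pairs, since $\pi_n^+$ is monotone in $\kappa$. As $(1-\varphi)^*=1-\varphi^*$, we obtain \eqref{eq:main2} by applying \eqref{eq:main1} to $1-\varphi$.
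\end{proof}

\section{Maximin Power under Local Alternatives}

We now compute the largest power that can be guaranteed at a given alternative. Let $\cW$ be the space of all $w\in C^1[0,1]$ with $\int_0^1w=0$, and put
\[
\|w\|_H^2=\Var\int_0^1w\,dB=H(2H-1)\int_0^1\!\!\int_0^1\frac{w(s)w(t)}{|s-t|^{D}}\,ds\,dt .
\]
We define $z_\alpha=\Phi^{-1}(1-\alpha)$ and
\[
\varrho(\theta,\kappa)=\sup_{w\in\cW,\ w\ne0}\frac{\big(\int_0^1w\theta-2\kappa\|w\|_\infty/\gamma\big)^+}{\|w\|_H}.
\]

\begin{theorem}\label{th:maximin}
Let $f\in\cP$, $0<\alpha<1$, $\kappa\ge0$ and $\|\theta\|<\infty$. Every sequence of tests with $\limsup_n\pi_n^+(\varphi_n;0,\kappa)\le\alpha$ satisfies
\begin{equation}
\limsup_{n\to\infty}\pi_n^-(\varphi_n;\theta,\kappa)\le\Phi\big(\varrho(\theta,\kappa)-z_\alpha\big).
\label{eq:env}
\end{equation}
The bound is attained as a limit by a sequence of sign tests satisfying the same condition on the level.
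\end{theorem}

\begin{remark}
(i) By the duality of $L^1$ and $L^\infty$, we have $\varrho(\theta,\kappa)>0$ if and only if $\gamma\min_t\int_0^1|\theta-t|>2\kappa$. For the level shift $\theta=c\,1_{(\tau,1]}$, a limiting power above the level can therefore be guaranteed exactly when
\[
\gamma\,|c|\min(\tau,1-\tau)>2\kappa .
\]
For Gaussian data, $\gamma=1/\sqrt{2\pi}$.
\\[1mm]
(ii) The tests \eqref{eq:lin} below use the same score for every $\kappa$. Only the weights in time and the critical value change. Their linear form is analogous to the optimality of linear rules for Gaussian vectors under norm-bounded perturbations; see Bhagoji, Cullina and Mittal (2019).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:maximin}]
Lemma~\ref{lem:tv} gives
\[
\Big|h_n\sum_iw(i/n)\theta(i/n)\Big|^2\le C\|\theta\|^2\,\Var\Big(\sum_iw(i/n)\xi_i\Big).
\]
Dividing by $d_n^2$ and letting $n\to\infty$, we find that $\varrho(\theta,0)<\infty$. So $\varrho(\theta,\cdot)$ is finite and convex, and hence continuous on $(0,\infty)$.

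Let $0<\kappa_1<\kappa$ if $\kappa>0$, and $\kappa_1=0$ otherwise. Put $\varrho_1=\varrho(\theta,\kappa_1)$. On the diagonal of $\cW\times C[0,1]$, the linear functional $(w,w)\mapsto\int w\theta$ is dominated by the seminorm $\varrho_1\|w_1\|_H+2\kappa_1\|w_2\|_\infty/\gamma$. We extend it by the Hahn--Banach theorem, and we represent its restriction to the second factor by a signed measure $2\,dA$. Then $V(A)\le\kappa_1/\gamma$ and
\begin{equation}
\Big|\int w\theta-2\int w\,dA\Big|\le\varrho_1\|w\|_H,\qquad w\in\cW.
\label{eq:HB}
\end{equation}
By parts (b) and (c) of Lemma~\ref{lem:Gamma}, applied to $\varphi_n$ and to $1-\varphi_n$,
\begin{align*}
E\,\Gamma\varphi_n(B+A)&\le\alpha+o(1),\\
E\,\Gamma\varphi_n(B+\Theta-A)&\ge\pi_n^-(\varphi_n;\theta,\kappa)-C\|\theta\|\delta^{D/4}-o(1).
\end{align*}
Now $\Gamma\varphi_n(Y)$ depends on $Y$ only through the vector $(\int w_i\,dY)_{1\le i\le n}$, where
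\[
w_i(t)=\chi_\delta\big((1+\delta)t-i/n\big)-\chi_\delta\big((1+\delta)t\big)
\]
belongs to $\cW$. For $Y=B+A$ and for $Y=B+\Theta-A$, this vector is Gaussian with the same covariance. By \eqref{eq:HB}, the Mahalanobis distance between the two means is at most $\varrho_1$. The Neyman--Pearson lemma yields
\[
E\,\Gamma\varphi_n(B+\Theta-A)\le\Phi(\varrho_1-z_\alpha)+o(1).
\]
Letting $n\to\infty$, then $\delta\to0$ and then $\kappa_1\to\kappa$, we obtain \eqref{eq:env}.

Conversely, fix $w\in\cW$, $w\neq0$, and reject for the observed vector $y$ when
\begin{equation}
\frac1{d_n}\sum_{i=1}^nw(i/n)\,s_i(y)>\kappa\|w\|_\infty+\gamma z_\alpha\|w\|_H .
\label{eq:lin}
\end{equation}
By Lemma~\ref{lem:sign} and integration by parts, the left-hand side equals
\[
\gamma\int w\,dB_n+\gamma\int w\theta+\int w\,dA_y+o_P(1),
\]
uniformly in $\dist(X,y)\le\kappa d_n$. Here $|\int w\,dA_y|\le\kappa\|w\|_\infty$ and $\int w\,dB_n\claw N(0,\|w\|_H^2)$. In the limit, the guaranteed level is thus at most $\alpha$, and the guaranteed power is at least
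\[
\Phi\Big(\frac{\int w\theta-2\kappa\|w\|_\infty/\gamma}{\|w\|_H}-z_\alpha\Big).
\]
If $\varrho(\theta,\kappa)>0$, we let $w$ run slowly through a maximizing sequence. Otherwise we take $\varphi_n\equiv\alpha$.
\end{proof}

\section{The Detection Boundary for Larger Numbers of Outliers}

When the number of outliers is of larger order than $d_n$, for instance a fixed fraction of the sample, there is a sharp threshold. We consider the alternative $\mu_i=\mu+t_n1_{\{i>k_n\}}$, where $(t_n)$ is bounded and $1\le k_n<n$ is arbitrary. Let $\ell_n=\min(k_n,n-k_n)$. The \emph{risk} of a test with $m_n$ outliers is
\[
\sup_\mu E_0\,\varphi^{[m_n]}(X)+\sup_\mu E_1\,(1-\varphi)^{[m_n]}(X),
\]
where $E_0$ and $E_1$ refer to the hypothesis and the alternative. Writing $F_{k,l}$ for the empirical distribution function of $x_k,\dots,x_l$, we define
\[
T_n(x)=\max_{1\le k<n}\ \min(k,n-k)\,\sup_{z\in\R}|F_{1,k}(z)-F_{k+1,n}(z)| .
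\]

\begin{theorem}\label{th:boundary}
Let $m_n/d_n\to\infty$.
\\[1mm]
{\rm(i)} If $\liminf_n\ell_n\Delta(|t_n|)/m_n>2$, then the risk of the test that rejects when $T_n>m_n+\sqrt{m_nd_n}$ tends to $0$.
\\[1mm]
{\rm(ii)} If $\limsup_n\ell_n\Delta(|t_n|)/m_n<2\sqrt v$, then the infimum of the risk over all tests tends to $1$.
\end{theorem}

\begin{proof}
(i) By Dehling and Taqqu (1989),
\[
\max_{k\le n}\sup_z\Big|\sum_{i\le k}\big(1_{\{\xi_i\le z\}}-\Phi(z)\big)\Big|=O_P(d_n).
\]
The same holds for $\sum_{i\le k}(1_{\{\epsilon_i\le z\}}-F(z))$. Indeed, its conditional expectation given $(\xi_i)$ is an average of the sums just displayed. By Hoeffding's inequality, the deviation from the conditional expectation is $O_P(\sqrt{n\log n})$, uniformly in $k$ and in the points $z=F^{-1}(j/n)$. Monotonicity extends the resulting bound to all $z$.

Hence $T_n(X)=O_P(d_n)$ under the hypothesis. Under the alternative, the choice $k=k_n$ and $z=\mu+t_n/2$ gives $T_n(X)\ge\ell_n\Delta(|t_n|)-O_P(d_n)$. The claim follows because $|T_n(x)-T_n(y)|\le\dist(x,y)$.

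(ii) Let $J$ be the shorter of the two segments. After choosing $\mu$, and changing the sign of $t_n$ if necessary, the mean vector under the alternative is $t_n1_J$. Split $J$ into intervals $J_1,J_2$ whose lengths differ by at most $1$. Choose an admissible $g$ with $2\sigma>\limsup_n\ell_n\Delta(|t_n|)/m_n$, and write $(\xi_1,\dots,\xi_n)=U+U''$ with independent summands, where $U$ has spectral density $g$.

Since $(t_n)$ is bounded, $|t_n|=O(\Delta(|t_n|))$. So the vectors $t_n1_{J_1}$ and $-t_n1_{J_2}$ satisfy \eqref{eq:a-cond}. By Corollary~\ref{cor:imitate}, applied conditionally on $U''$,
\begin{align*}
E\,\varphi(t_n1_{J_1}+\epsilon)&\le E\,\varphi^{[m_n]}(\epsilon)+o(1),\\
E\,(1-\varphi)(t_n1_{J_1}+\epsilon)&\le E\,(1-\varphi)^{[m_n]}(t_n1_J+\epsilon)+o(1),
\end{align*}
uniformly in $\varphi$. The left-hand sides add up to $1$, and a constant test has risk $1$.
\end{proof}

\begin{example}
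Take Gaussian data with $f\in\cP$, a fixed shift $t$ at time $[n\tau]$, and $[\beta n]$ outliers with $\beta>0$. The detection boundary is
\[
\min(\tau,1-\tau)\big(2\Phi(|t|/2)-1\big)=2\beta .
\]
It does not depend on the strength of the dependence, and it is attained without knowledge of $t$ or $\tau$.
\end{example}

\begin{example}\label{ex:negative}
The factor $\sqrt v$ in part (ii) cannot be replaced by $1$ for all $f$. Take Gaussian data with $\rho(1)<-1/2$, obtained for instance by adding a small LRD component to an AR(1) process with coefficient near $-1$. Put $b=\sqrt{2+2\rho(1)}<1$, let $n$ and $k_n$ be even, and let $t_n\to0$. The sequence $(X_{2j-1}+X_{2j})/b$ has Gaussian LRD noise of variance $1$, a shift $2t_n/b$, and at most $m_n$ outliers. Since
\[
\frac{\ell_n}2\,\Delta(2|t_n|/b)\sim\frac{\ell_n\Delta(|t_n|)}b,
\]
the test of part (i), applied to this sequence, succeeds as soon as $\liminf_n\ell_n\Delta(|t_n|)/m_n>2b$.
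\end{example}

\section{Comparison of the Wilcoxon Change-Point Test and the Median Test}

In this section the data are Gaussian and $\theta=c\,1_{(\tau,1]}$, where $c=0$ is allowed. We do not need $f\in\cP$. Write $Y^\circ(\lambda)=\lambda Y(1)-Y(\lambda)$, and let $\gamma_W=1/(2\sqrt\pi)$, so that $\gamma=\sqrt2\,\gamma_W$. The normalized Wilcoxon and median statistics are
\[
W_n(x)=\frac1{\gamma_Wnd_n}\max_{1\le k<n}\Big|\sum_{i\le k}\sum_{j>k}\Big(1_{\{x_i\le x_j\}}-\frac12\Big)\Big|,
\qquad M_n(x)=\frac1\gamma\|S_n(x)^\circ\|_\infty .
\]
For $r\ge0$, let $\Lambda_r^-$ and $\Lambda_r^+$ be the infimum and the supremum of $\|(B+\Theta+A)^\circ\|_\infty$ over all c\`adl\`ag $A$ with $A(0)=0$ and $V(A)\le r$.

\begin{theorem}\label{th:wil}
With $y$ ranging over all vectors with $\dist(X,y)\le\kappa d_n$,
\begin{align*}
\big(\inf_yW_n(y),\ \sup_yW_n(y)\big)&\claw\big(\Lambda^-_{\kappa/\gamma_W},\Lambda^+_{\kappa/\gamma_W}\big),\\
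\big(\inf_yM_n(y),\ \sup_yM_n(y)\big)&\claw\big(\Lambda^-_{\kappa/\gamma},\Lambda^+_{\kappa/\gamma}\big).
\end{align*}
Thus the median test with $\sqrt2\,\kappa d_n$ outliers has the same worst-case limit distributions as the Wilcoxon test with $\kappa d_n$ outliers, under the hypothesis and under every local level shift.
\end{theorem}

\begin{proof}
Let $w_n(x)(\lambda)$ denote the double sum in $W_n(x)$ with $k=[n\lambda]$, divided by $nd_n$. Dehling, Rooch and Taqqu (2017, Section~3) proved that $w_n(X)\claw\gamma_W(B+\Theta)^\circ$. Put
\[
A_y'(\lambda)=\frac1{d_n}\sum_{i\le n\lambda}\big(\Phi(y_i-\mu)-\Phi(X_i-\mu)\big),
\]
so that $V(A_y')\le\kappa$. We claim that
\begin{equation}
w_n(y)=w_n(X)+(A_y')^\circ+o_P(1),
\label{eq:wil}
\end{equation}
uniformly in $y$ and $\lambda$. The pairs $(i,j)$ in which both observations are replaced contribute $O(d_n/n)$. For the other pairs we use
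\[
\max_{k\le n}\sup_z\Big|\sum_{i\le k}\big(1_{\{X_i\le z\}}-\Phi(z-\mu)\big)\Big|=o_P(n),
\]
which follows from the bound of Dehling and Taqqu (1989) quoted above and $h_n\to0$. Let $u_i=\Phi(y_i-\mu)-\Phi(X_i-\mu)$. Replacing $X_i$ by $y_i$ then changes the double sum by $-(n-k)u_i+o_P(n)$ if $i\le k$, and by $ku_i+o_P(n)$ if $i>k$. Summation over the replaced observations gives \eqref{eq:wil}. For the median test, Lemma~\ref{lem:sign} gives the corresponding expansion
\[
S_n(y)^\circ=\gamma(B_n+\Theta)^\circ+A_y^\circ+o_P(1).
\]

The infimum and supremum over $A$ are Lipschitz functionals of the unperturbed process. So these expansions prove the theorem for $\kappa=0$, and in general they show that the outliers cannot do more than is claimed.

For the converse let $\kappa>0$. As $B+\Theta$ is continuous, interpolation on fine grids shows that $\Lambda_r^\pm$, $r>0$, is unchanged if $A$ runs only through a fixed countable set of continuous piecewise linear functions with $V(A)<r$. It therefore suffices to realize approximately each such function $A$ with $V(A)<\kappa$ as $A_y$ and $A_y'$.

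Divide $[0,1]$ into finitely many intervals of length at most $\eta$. If $A$ has increment $u>0$ on an interval, replace the $[ud_n]$ smallest observations of the corresponding block by $\mu+n$. If $u<0$, replace the $[|u|d_n]$ largest ones by $\mu-n$. This uses at most $\kappa d_n$ outliers. Since $d_n=o(n)$, the replaced observations lie far out in the tails, while $\med(y)=\mu+o_P(1)$. So each replacement contributes $\sgn(u)(1+o_P(1))/d_n$ to $A_y$ and to $A_y'$, uniformly. Both functions are then within $O(\eta)+o_P(1)$ of $A$, and we let $\eta\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

We verify the condition $f\in\cP$ for the usual models. Put $t=2\cos x$. Each power $(\cos x)^j$ is a convex combination of the functions $\cos kx$, $k\ge0$. Hence $f\in\cP$ whenever
\begin{equation}
\frac1{f}=b_0-\sum_{j\ge1}b_jt^j\quad\text{for }|t|<2,\qquad b_j\ge0.
\label{eq:suff}
\end{equation}
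Indeed, positivity of $f$ gives $\sum_{j\ge1}2^jb_j\le b_0$, so that $1/f$ is a non-negative constant plus $\sum_{j\ge1}2^jb_j(1-\cos^jx)$.

By a theorem of Kaluza (1928), the reciprocal of a power series $\sum_{j\ge0}c_jt^j$ with $c_j>0$ and
\begin{equation}
c_j^2\le c_{j-1}c_{j+1},\qquad j\ge1,
\label{eq:kaluza}
\end{equation}
has the form \eqref{eq:suff}. Comparing coefficients gives $b_j\le c_j/c_0^2$, so the reciprocal series converges for $|t|<2$ if the original one does.

\subsection{FARIMA processes}
For FARIMA$(0,d,0)$ with $0<d<1/2$, the function $1/f$ is proportional to $(2-t)^d$. The binomial series gives \eqref{eq:suff}. Conditions \eqref{eq:acf} and \eqref{eq:spec} hold with $D=1-2d$.

\subsection{Completely monotone covariances}
Suppose that \eqref{eq:acf} holds and that $\rho(k)=\int_{[0,1)}r^k\,\nu(dr)$ for $k\ge0$, with a probability measure $\nu$. This includes $\rho(k)=(1+k)^{-D}$ and aggregated AR(1) processes with non-negative coefficients. Then
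\[
f=\int\frac{1-r^2}{1+r^2-rt}\,\nu(dr),\qquad
c_j=\int\frac{1-r^2}{1+r^2}\Big(\frac r{1+r^2}\Big)^j\nu(dr),
\]
and \eqref{eq:kaluza} follows from the Cauchy--Schwarz inequality. So $f\in\cP$, and in particular $\inf f>0$. For small $|x|$ we have $f(x)\ge c|x|^{-1}\nu\{r:|x|<1-r\le2|x|\}$. Together with Karamata's Tauberian theorem, this gives the second part of \eqref{eq:spec}.

\subsection{Fractional Gaussian noise}
Here, with $s=2H+1$,
\begin{equation}
f(x)=\mathrm{const}\cdot(1-\cos x)\sum_{j\in\Z}|x+2\pi j|^{-s},
\label{eq:fgn}
\end{equation}
and \eqref{eq:acf} and \eqref{eq:spec} hold for all $1/2<H<1$. The next lemma covers the value $H=0.7$ used in the simulations of Dehling, Rooch and Taqqu (2017).

\begin{lemma}
For $1/2<H\le3/4$, the spectral density \eqref{eq:fgn} belongs to $\cP$.
\end{lemma}

\begin{proof}
Let $1<s<3$, $s\ne2$, and write $r=e^{-a}$. Taking second differences in the Laplace representation of $k^{2H}$, we get
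\[
\rho(k)=C_s\int_0^\infty r^{k-1}(1-r)^2a^{-s}\,da,\qquad k\ge1,
\]
where $C_s$ has the sign of $s-2$. Since $2\sum_{k\ge1}r^{k-1}\cos kx=(t-2r)/(1+r^2-rt)$, it follows that $f=\sum_jc_jt^j$ with $c_0=f(\pi/2)>0$ and
\[
c_j=C_s\int_0^\infty\Big(\frac r{1+r^2}\Big)^{j-1}\frac{(1-r^2)(1-r)^2}{(1+r^2)^2}\,a^{-s}\,da,\qquad j\ge1 .
\]
For $s>2$, the Cauchy--Schwarz inequality gives \eqref{eq:kaluza} for $j\ge2$. It remains to prove that $c_1/c_0\le c_2/c_1$ for $2<s\le2.5$.

The ratio $c_2/c_1$ is the mean of the decreasing function $1/(2\cosh a)$ under a density proportional to $a^{-s}$ times a fixed function. It is therefore increasing in $s$ on $(1,3)\setminus\{2\}$. Put
\[
\lambda(s)=\sum_{j\ge0}(2j+1)^{-s},\qquad \beta(s)=\sum_{j\ge0}(-1)^j(2j+1)^{-s}.
\]
We have $f'(\pi/2)=-2c_1$ and $f''(\pi/2)=8c_2$. Differentiating \eqref{eq:fgn}, we find
\[
\frac{c_1}{c_0}=\frac{P_1-1}2,\qquad \frac{c_2}{c_1}=\frac{P_2-2P_1}{4(P_1-1)},
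\]
where
\[
P_1=\frac{2s}{\pi}\,\frac{\beta(s+1)}{\lambda(s)},\qquad
P_2=\frac{4s(s+1)}{\pi^2}\,\frac{\lambda(s+2)}{\lambda(s)} .
\]
On $[2,\infty)$, $\beta$ increases and $\lambda$ decreases, so $c_1/c_0$ is increasing for $s>2$. Evaluating the series gives the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{c|cccc}
$s$ & 1.8 & 2.2 & 2.4 & 2.5\\
\hline
$c_1/c_0$ & & 0.085 & 0.167 & 0.207\\
$c_2/c_1$ & 0.129 & 0.196 & 0.230 &
\end{tabular}
\end{center}
Each entry of the first row is smaller than the entry of the second row in the preceding column. By monotonicity, $c_1/c_0<c_2/c_1$ on each of $(2,2.2]$, $[2.2,2.4]$ and $[2.4,2.5]$.
\end{proof}

For fractional Gaussian noise with $H>3/4$, Theorems~\ref{th:main} and~\ref{th:boundary} hold with the factor $\sqrt v$. We have not determined whether this factor can be removed there.

\end{document}
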